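# The Price of Anarchy of Strategic Robustness in Finite-Horizon Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategically robust player guards against deviations of the other players, which a fictitious adversary buys at a quadratic penalty $m$. Experiments suggest that this caution can lower everyone's cost. We quantify the effect for $N$-player finite-horizon linear-quadratic games with state feedback, nonnegative costs, unit control weights, and a common penalty $m$. Suppose that each player can attenuate the others' inputs to $\mathcal H_\infty$ level $\gamma$, with one-step curvature at most $h\ge2$ in its own input, and let $g^2=(N-1)\gamma^2$. For $m\ge\max\{8,\sqrt{6h}\}$, the worst-case price of anarchy over all horizons and dimensions is $1/(1-g^2m)$, up to a factor $(\sqrt m+1)/(\sqrt m-1)$, when $g^2m<1$. Otherwise it is infinite. Below this threshold the subgame-perfect equilibrium exists and is unique. Strictly above it there may be no equilibrium with finite costs. Feedback Nash equilibria ($m=\infty$) lie above the threshold for every $\gamma>0$. Thus, under arbitrarily weak coupling, they can fail to exist, or be unique and arbitrarily worse for every player than the robust equilibrium of the same game. The lower bounds use long horizons and large state spaces.

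**Index Terms.** Multi-agent control, Dynamic games, Price of anarchy, Robust control, Small-gain theorem.

## I. Introduction

Weakly interacting subsystems are expected to behave almost as they would in isolation. For fixed controllers, the small-gain theorem makes this precise, with constants that depend on neither the dimension nor the horizon. In multi-agent control, however, each controller is chosen by a self-interested agent in response to the others. Does weak interaction still guarantee a good outcome?

Velasevic, Lanzetti, and Mazumdar [1] provide a family of solution concepts in which to ask this question. In a *strategically robust dynamic equilibrium*, each player optimizes against an adversary who may replace the other players' inputs at a price of $m$ times the squared deviation. The parameter $m$ measures trust, and $m=\infty$ gives the feedback Nash equilibrium. Their experiments show a "free lunch": reducing trust sometimes reduces the social cost. They do not bound the size of this effect, and their finite-horizon existence conditions can be checked only by running the coupled Riccati recursion.

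In this paper, we show that efficiency and existence are governed by the product of trust and squared coupling. Let $g$ be the coupling, measured by $N$ separate $\mathcal H_\infty$ problems. For large $m$, the worst-case ratio of equilibrium cost to optimal cost is asymptotically

$$\frac1{1-g^2m}\quad\text{if } g^2m<1,\qquad\qquad \infty\quad\text{if } g^2m\ge1 .$$

Every finite $m$ therefore admits a small-gain theorem that is uniform in the horizon and the dimension, and the Nash equilibrium admits none.

The reason is manipulation. A trusting player may react strongly to a surprise that barely affects its cost. An opponent who benefits from the reaction spends effort to provoke it. In equilibrium this effort is anticipated and wasted. Robustness limits the gain of the reaction to $\sqrt m$, and so limits the waste.

*Contributions.* All results concern finite-horizon linear-quadratic games with nonnegative costs and a common deviation penalty.

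1. *Upper bound.* If $g^2<\min\{1/m,\,1/8,\,m/(6h)\}$, where $h$ bounds each player's own curvature, then the equilibrium exists, is unique, and is within an explicit factor of the social optimum (Theorem 1). The hypothesis involves no coupled equation.

2. *Tightness.* For $h\ge2$ and $m\ge\max\{8,\sqrt{6h}\}$, the threshold $g^2m=1$ is exact, and the bound is tight up to a factor $1+O(m^{-1/2})$ (Theorem 2 and Corollary 3).

3. *Nash equilibria.* For every $g>0$, some games with coupling at most $g$ have no feedback Nash equilibrium. Others have a unique and arbitrarily inefficient one (Theorem 2).

4. *Free lunch.* For every finite $m$ and sufficiently small $g$, replacing the Nash equilibrium by the robust one can reduce every player's cost by an arbitrarily large factor (Corollary 4).

*Related work.* Strategic robustness was introduced for static games in [3] and for dynamic games in [1], [2]. We use the model and the Riccati characterization of [1]. Its invertibility test [1, Proposition 7] depends on the equilibrium value matrices and needs $m$ to be small relative to the players' curvature. Free-lunch theorems for strategic risk aversion are proved in [4] for structured collaborative games. Our bounds concern general linear dynamics and unrelated state costs.

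Başar and Zhu [5] study the price of anarchy of differential games, with explicit results in the scalar case. Our upper bound resembles a smoothness argument [6], since it compares the equilibrium with one well-chosen deviation. Under feedback the opponents react to that deviation, and this is where robustness enters.

Classical results on weakly coupled Nash games expand in a coupling parameter around a fixed plant [7], or impose norm conditions on the system matrices [8]. Our counterexamples are consistent with them, because we fix an input-output gain and let the plant vary. The small-gain conditions of [9] concern best-reply maps, and the long-time analysis of [10] assumes displacement monotonicity.

The lower bound draws on three known ideas. The wasted effort is the inflation bias of [11], [12]. Choosing the feedback first and the cost afterwards is inverse optimal control [13]. The strong reactions come from the unboundedness of triangular truncation [14], [15].

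*Notation.* We write $\|x\|_Q^2=x^\top Qx$. The norm $\|\cdot\|$ is Euclidean for vectors and finite sequences, and spectral for matrices and quadratic forms. The superscript $-i$ stacks all players except $i$. We set $1/\infty=0$.

## II. Dynamics, costs, and coupling

There are $N\ge2$ players and $T$ stages. The dynamics and nominal costs are

$$x_{t+1}=A_tx_t+\sum_{j=1}^NB_t^ju_t^j,\qquad J^i_{\rm nom}=\sum_{t=0}^{T}\|x_t\|^2_{Q^i_t}+\sum_{t=0}^{T-1}\|u_t^i\|^2,$$

with $Q_t^i\succeq0$. Policies are measurable functions of the state history. For $m\in(0,\infty)$, the robust cost of player $i$ is

$$J^i=\sup_{d^i}\Big\{J^i_{\rm nom}-m\sum_{t=0}^{T-1}\|d_t^i-u_t^{-i}\|^2\Big\}.$$

The supremum is over adversarial policies. All quantities, including the inputs $u_t^{-i}$ prescribed by the opponents' policies, are evaluated along $x_{t+1}=A_tx_t+B_t^iu_t^i+B_t^{-i}d_t^i$. For $m=\infty$ we set $J^i=J^i_{\rm nom}$.

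This is the closed-loop model of [1] with $R_t^i=I$, $S_t^i=0$, and $M_t^i=mI$. General weights $R_t^i\succ0$ reduce to it by rescaling the inputs, provided deviations are measured in the same weights. An *equilibrium* is a profile in which each policy minimizes $J^i$ after every history. For $m=\infty$ it is a subgame-perfect Nash equilibrium.

Equilibria are computed backward from $P_T^i=Q_T^i$. Given $P_{t+1}^i\succeq0$, define

$$\varphi_t^i(x,u,d;a)=\|x\|^2_{Q_t^i}+\|u\|^2-m\|d-a\|^2+\|A_tx+B_t^iu+B_t^{-i}d\|^2_{P^i_{t+1}} .$$

We call stage $t$ *regular* if two conditions hold:

- $(B_t^{-i})^\top P^i_{t+1}B_t^{-i}\prec mI$ for every $i$.
- The square linear system stating that each $(u^i,d^i)$ is a saddle point of $\varphi_t^i(x,\cdot,\cdot\,;u^{-i})$ is nonsingular.

We then write its solution as $u^i=K_t^ix$, $d^i=L_t^ix$, and the saddle value as $\|x\|^2_{P_t^i}$. For $m=\infty$, we impose $d=a$ and drop the first condition. A game is regular if all its stages are.

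In a regular game, $u_t^i=K_t^ix_t$ is the unique equilibrium and $J^i=\|x_0\|^2_{P_0^i}$. This is [1, Theorem 6] for finite $m$, and classical backward induction for $m=\infty$ [16, Ch. 6]. Since the adversary may choose $d=a$, we have $P_t^i\succeq0$ and $J^i_{\rm nom}\le J^i$.

We measure coupling by each player's own $\mathcal H_\infty$ problem. For $s>0$, let $U_T^i(s)=Q_T^i$ and

$$\|x\|^2_{U_t^i(s)}=\min_u\max_d\Big\{\|x\|^2_{Q_t^i}+\|u\|^2-s\|d\|^2+\|A_tx+B_t^iu+B_t^{-i}d\|^2_{U^i_{t+1}(s)}\Big\}.\tag{1}$$

This recursion is *solvable* if $(B_t^{-i})^\top U^i_{t+1}(s)B_t^{-i}\prec sI$ at every stage. In that case $U_t^i(s)$ is the value matrix of the corresponding zero-sum game [17, Ch. 3].

**Definition 1 (coupling class).** An $N$-player game belongs to $\mathcal G(\gamma,h)$ if, for every $i$, recursion (1) is solvable at $s=\gamma^2$ and

$$I+(B_t^i)^\top U^i_{t+1}(\gamma^2)B_t^i\preceq hI\qquad\text{for all }t .$$

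We write $g=\gamma\sqrt{N-1}$.

The class places no restriction on the horizon, the dimensions, or open-loop stability. Every game belongs to some such class. By backward induction, (1) remains solvable for $s\ge\gamma^2$, with $0\preceq U_t^i(s)\preceq U_t^i(\gamma^2)$.

**Definition 2 (price of anarchy).** Let $W(x_0)=\sum_iJ^i_{\rm nom}$ be the social cost along the actual equilibrium trajectory. Let $W^\star(x_0)$ be the minimum social cost over all input sequences. Then $\mathrm{PoA}(\gamma,h,m)$ is the supremum of $W(x_0)/W^\star(x_0)$ over regular games in $\mathcal G(\gamma,h)$ and states with $W^\star(x_0)>0$.

Regular games have one equilibrium, so this ratio does not depend on equilibrium selection.

**Example 1 (informal motivation).** Player 1 pays $(u^1)^2+(\gamma u^2-1)^2$ and player 2 pays $(u^2)^2$. Suppose player 2 responds with gain $b$ to the unexpected part of $u^1$. In equilibrium nothing is unexpected, so $u^2=0$. Yet the first-order condition of player 1 gives $u^1=\gamma b$, and its cost rises from $1$ to $1+\gamma^2b^2$. A robust player 2 must have $b^2\le m$, since otherwise its adversary could inflict unbounded cost. This suggests that $\gamma^2m$ is the relevant parameter.

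## III. Below the threshold: existence, uniqueness, and efficiency

**Theorem 1 (small-gain theorem for robust equilibria).** *Let the game belong to $\mathcal G(\gamma,h)$, let $0<m<\infty$, and let $\tau$ satisfy*

$$g^2<\tau\le\min\Big\{\frac1m,\ \frac18,\ \frac m{6h}\Big\}.\tag{2}$$

*Then the following hold.*

*(a) The game is regular. Its equilibrium is unique, linear, and Markovian.*

*(b) With $s=\tau/(N-1)$, for every $i$ and $t$,*

$$P_t^i\preceq U_t^i(s)+s\sum_{j\ne i}P_t^j.\tag{3}$$

*(c) For every $x_0$,*

$$W(x_0)\le\sum_i\|x_0\|^2_{P_0^i}\le\frac{(1+g)^2}{(1-\tau)(1-g^2/\tau)}\,W^\star(x_0).\tag{4}$$

Inequality (3) is the main step. Suppose that player $i$ switches to its $\mathcal H_\infty$ controller. It then pays at most its $\mathcal H_\infty$ value plus $s$ times the opponents' input energy. The switch surprises the opponents by some amount $v^i$. Robustness limits the resulting increase in each opponent's cost to $m\|v^i\|^2$. Meanwhile, the switch costs player $i$ at least $\|v^i\|^2$ more than its equilibrium policy. This regret pays for the opponents' reactions when $(N-1)sm\le1$.

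Bound (4) covers the worst-case costs as well as the realized ones. When $\tau=g$ is admissible, the factor is $\big(\frac{1+g}{1-g}\big)^2$, so the equilibrium is nearly socially optimal. The last two terms in (2) keep the stage games well posed. They are inactive once $m\ge\max\{8,\sqrt{6h}\}$.

## IV. Tightness, Nash equilibria, and the free lunch

The condition $g^2m<1$ cannot be relaxed.

**Theorem 2 (lower bound and nonexistence).** *Let $N\ge2$, $\gamma>0$, and $2\le m\le\infty$.*

*(a) Let $\Lambda<1/(1-g^2m)$ if $g^2m<1$, and let $\Lambda$ be any real number otherwise. There are a regular game in $\mathcal G(\gamma,2)$, with time-invariant dynamics, and a state with $W^\star(x_0)>0$ such that, at the equilibrium,*

$$J^i_{\rm nom}>\Lambda\,W^\star(x_0)/N\qquad\text{for every }i .$$

*(b) If $g^2m>1$, some game in $\mathcal G(\gamma,2)$ has no equilibrium with finite costs.*

Taking $\tau=1/m$ in Theorem 1, and using $g<m^{-1/2}$, gives the price of anarchy.

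**Corollary 3 (price of anarchy).** *Let $h\ge2$ and $\max\{8,\sqrt{6h}\}\le m\le\infty$. If $g^2m<1$, then*

$$\frac1{1-g^2m}\ \le\ \mathrm{PoA}(\gamma,h,m)\ \le\ \frac{\sqrt m+1}{\sqrt m-1}\cdot\frac1{1-g^2m}.$$

*If $g^2m\ge1$, then $\mathrm{PoA}(\gamma,h,m)=\infty$. In particular, the price of anarchy of feedback Nash equilibria is infinite for every $\gamma>0$.*

The class $\mathcal G(\gamma,2)$ does not depend on $m$. We may therefore apply Theorem 1, with finite $m$, to the games that Theorem 2(a) provides for $m=\infty$.

**Corollary 4 (unbounded free lunch).** *Fix $N\ge2$, $0<m<\infty$, and $\gamma>0$ with $g^2<\min\{1/m,1/8,m/12\}$. For every $\Lambda$, there are a game in $\mathcal G(\gamma,2)$ and an initial state with the following property. The Nash equilibrium and the robust equilibrium are both unique, and each player's Nash cost exceeds $\Lambda$ times the total realized cost of the robust equilibrium.*

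**Remark 1 (the role of feedback).** In the games of Theorem 2, the gain from $u^{-i}$ to the state cost of player $i$ is below $\gamma$ even without control. Let $u$ be an open-loop Nash equilibrium, and let $\bar u$ be socially optimal. Deviating to $\bar u^i$ shows that

$$J^i_{\rm nom}(u)^{1/2}\le J^i_{\rm nom}(\bar u)^{1/2}+\gamma\|u^{-i}-\bar u^{-i}\|.$$

For $g<1$, Minkowski's inequality then bounds the open-loop cost ratio by $\big(\frac{1+g}{1-g}\big)^2$. The unbounded loss is therefore caused by feedback. Theorem 1 with $\tau=g$ recovers the open-loop guarantee for robust feedback policies.

**Remark 2 (size of the examples).** The errors in the construction decay as a power of $1/\log T$, and the state dimension is proportional to $T$. The examples thus have very long horizons. They determine which guarantees can hold uniformly in $T$, and they make no claim about a fixed short horizon.

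## V. Conclusion

In finite-horizon linear-quadratic games, strategic robustness yields an existence and efficiency guarantee that can be checked one player at a time and is uniform in the horizon and dimension. For $m\ge\max\{8,\sqrt{6h}\}$ and $h\ge2$, a uniform efficiency guarantee holds exactly when $g^2m<1$. No such guarantee holds for feedback Nash equilibria at any positive coupling. We have not determined the exact threshold for small $m$, or the shortest horizon on which Nash equilibria fail. Infinite-horizon equilibria are not covered.

## VI. Proofs

Section VI-A proves the upper bound. Section VI-B develops three lemmas, which Section VI-C uses for the lower bounds.

### A. Proof of the upper bound

*Proof of Theorem 1.* We prove (a) and (b) by backward induction. Inequality (3) holds at time $T$. Assume it holds at time $t+1$. We abbreviate $P^i=P^i_{t+1}$ and $U^i=U^i_{t+1}(s)$, and omit the index $t$ from $A$, $B$, $Q$, $K$, and $L$. Note that $\gamma^2<s\le\tau\le1/8$.

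*Step 1: curvature bounds.* Let $H^j=I+(B^j)^\top P^jB^j$. For a collection of inputs, write $\|u\|_*^2=\sum_j\|u^j\|^2_{H^j}$. Let $\nu$ be the smallest constant such that

$$\|B^{-i}u^{-i}\|^2_{P^i}\le\nu\|u^{-i}\|_*^2\qquad\text{for all } i \text{ and } u .$$

Take $u$ with $u^i=0$, and put $y=B^{-i}u^{-i}$. For $j\neq i$, we have $y=B^ju^j+B^{-j}u^{-j}$. By (3) and the solvability of (1),

$$\|y\|^2_{P^i}\le s\|u\|^2+s\sum_{j\ne i}\big(2\|B^ju^j\|^2_{P^j}+2\nu\|u\|_*^2\big)\le(2s+2\tau\nu)\|u\|_*^2 .$$

Hence $\nu\le2s/(1-2\tau)\le8s/3$.

Next, evaluate (3) for player $j$ at $B^jw$. This gives $\|w\|^2_{H^j}\le h\|w\|^2+\tau\nu\|w\|^2_{H^j}$. Since $\tau\nu\le1/24$, we obtain

$$H^j\preceq\tfrac{24}{23}hI,\qquad (B^{-i})^\top P^iB^{-i}\preceq3shI\preceq\tfrac m2I.\tag{5}$$

*Step 2: regularity.* The first regularity condition follows from (5). Define $\tilde P^i$ by

$$\|y\|^2_{\tilde P^i}=\max_w\big\{\|y+B^{-i}w\|^2_{P^i}-m\|w\|^2\big\}.$$

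By (5), $P^i\preceq\tilde P^i\preceq2P^i$. Once the adversary is eliminated, player $i$ minimizes

$$\|u^i\|^2+\|Ax+B^iu^i+B^{-i}u^{-i}\|^2_{\tilde P^i}.$$

Its quadratic part in $u^i$ has matrix $\tilde H^i=I+(B^i)^\top\tilde P^iB^i$, and $H^i\preceq\tilde H^i\preceq3hI$.

Consider a solution of the stage system with $x=0$. The first-order condition and Cauchy–Schwarz give

$$\|u^i\|^2_{\tilde H^i}=-(B^iu^i)^\top\tilde P^iB^{-i}u^{-i}\le\|u^i\|_{\tilde H^i}\,\|B^{-i}u^{-i}\|_{\tilde P^i}.$$

Thus $\|u^i\|^2_{H^i}\le2\nu\|u^{-i}\|_*^2$. Summing over $i$,

$$\|u\|_*^2\le2\nu(N-1)\|u\|_*^2\le\tfrac23\|u\|_*^2 .$$

So $u=0$, and then every $d^i=0$ by strict concavity. The stage is regular.

*Step 3: comparison.* Fix $i$ and $x$. Define a joint input $u$ by letting $u^i$ be the minimizer in (1) at level $s$, and setting $u^{-i}=L^ix$. Put $v^j=u^j-K^jx$ and $y=Ax+\sum_jB^ju^j$. The choice of $u^i$ gives

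$$\|x\|^2_{Q^i}+\|u^i\|^2+\|y\|^2_{U^i}\le\|x\|^2_{U_t^i(s)}+s\|u^{-i}\|^2.\tag{6}$$

Since $K^ix$ minimizes $\varphi^i_t(x,\cdot,L^ix;K^{-i}x)$,

$$\|x\|^2_{P_t^i}+\|v^i\|^2_{H^i}=\|x\|^2_{Q^i}+\|u^i\|^2-m\|v^{-i}\|^2+\|y\|^2_{P^i}.\tag{7}$$

For $j\ne i$, we have $\max_d\varphi^j_t(x,u^j,d;K^{-j}x)=\|x\|^2_{P_t^j}+\|v^j\|^2_{\tilde H^j}$. Choosing $d=u^{-j}$ gives

$$\|u^j\|^2+\|y\|^2_{P^j}\le\|x\|^2_{P_t^j}+m\|v^{-j}\|^2+3h\|v^j\|^2.\tag{8}$$

Bound $\|y\|^2_{P^i}$ in (7) by the induction hypothesis, and then apply (6) and (8). Using $H^i\succeq I$ and $\|v^{-j}\|\le\|v\|$, we obtain

$$\|x\|^2_{P_t^i}\le\|x\|^2_{U_t^i(s)}+s\sum_{j\ne i}\|x\|^2_{P_t^j}+(\tau m-1)\|v^i\|^2+(\tau m+3sh-m)\|v^{-i}\|^2 .$$

The last two coefficients are nonpositive by (2). This proves (3) at time $t$ and completes the induction.

*Step 4: efficiency.* Summing (3) over $i$ gives

$$(1-\tau)\sum_iP_0^i\preceq\sum_iU_0^i(s).\tag{9}$$

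Let $(\bar x,\bar u)$ be a socially optimal trajectory, and let $a_i^2$ be the cost of player $i$ along it. In the zero-sum game (1) at level $s$, let player $i$ use $u_t^i=\bar u_t^i+F_t^i(x_t-\bar x_t)$, where $F_t^i$ is the minimizing gain of (1) at level $\gamma^2$.

The difference from the optimal trajectory starts at zero and is driven by $d-\bar u^{-i}$. Its nominal cost is therefore at most $\gamma^2\|d-\bar u^{-i}\|^2$. By the triangle inequality, with $r=\|d\|$,

$$\|x_0\|^2_{U_0^i(s)}\le\sup_{r\ge0}\big\{(a_i+\gamma\|\bar u^{-i}\|+\gamma r)^2-sr^2\big\}=\frac{(a_i+\gamma\|\bar u^{-i}\|)^2}{1-g^2/\tau}.$$

We have $\sum_ia_i^2=W^\star$ and $\sum_i\|\bar u^{-i}\|^2\le(N-1)W^\star$. By Minkowski's inequality, the numerators sum to at most $(1+g)^2W^\star$. Together with (9), this proves (4). ∎

### B. Three lemmas

The first lemma provides causal operators that are almost symmetric. Let $\mathcal A$ be the algebra of real power series in $\lambda$ with radius of convergence greater than one. Let $Z$ be the $T\times T$ lower shift, and set

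$$\ell=\sum_{k=1}^{T-1}\frac1k,\qquad\Phi=\frac1\ell\sum_{k=1}^{T-1}\frac{Z^k}k,\qquad e=\frac{\mathbf 1}{\sqrt T}.$$

Up to scaling, $\Phi$ is the standard example for triangular truncation [14], [15]. Below, $o(1)$ refers to $T\to\infty$.

**Lemma 5 (lifting scalar identities).** *For $f\in\mathcal A$, the matrix $f(\Phi)$ is lower triangular with diagonal $f(0)$, and its norm is bounded uniformly in $T$. Moreover,*

$$\|f(\Phi)^\top-f(\Phi)\|=o(1),\qquad\|f(\Phi)e-f(1)e\|=o(1).$$

*Suppose that finitely many row vectors $F_k,G_k\in\mathcal A^{1\times n}$ satisfy $\sum_k(F_kz)(G_kz)=0$ for all $z\in\mathbb R^n$. Then the quadratic form $\sum_k\langle F_k(\Phi)z,G_k(\Phi)z\rangle$ on $(\mathbb R^T)^n$ has norm $o(1)$.*

*Proof.* The matrix $\Phi$ is strictly lower triangular. It is a convex combination of contractions, so $\|\Phi\|\le1$. The matrix $\ell(\Phi-\Phi^\top)$ is a finite section of the Toeplitz operator with symbol

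$$2\mathrm i\sum_{k\ge1}\frac{\sin k\theta}k=\mathrm i(\pi-\theta),\qquad 0<\theta<2\pi .$$

Hence $\|\Phi-\Phi^\top\|\le\pi/\ell$. Also, $e^\top\Phi e=\ell^{-1}\sum_k(1-k/T)/k\ge1-1/\ell$, so $\|\Phi e-e\|^2\le2/\ell$.

For $f=\sum_kf_k\lambda^k$, we have $\|f(\Phi)\|\le\sum_k|f_k|$. Telescoping the powers bounds the two errors by $\sum_kk|f_k|$ times $\pi/\ell$ and $\sqrt{2/\ell}$, respectively.

Finally, $M=\sum_kF_k^\top G_k$ satisfies $M+M^\top=0$ as a matrix over $\mathcal A$. The lifted form has matrix $M(\Phi)+o(1)$. Its symmetric part is $\frac12(M+M^\top)(\Phi)+o(1)=o(1)$. ∎

The second lemma builds a game around a prescribed equilibrium. A *record game* has scalar inputs. Its state consists of a constant vector $c\in\mathbb R^T$ and a shift register holding the last $T$ joint inputs, so its dynamics are time-invariant. We take $Q_t^i=0$ for $t<T$. The terminal cost may be any positive semidefinite quadratic form $q^i(u,c)$, where $u=(u^1,\dots,u^N)$ and $u^i\in\mathbb R^T$. We call a quantity *known at time $t$* if it is a linear function of $(c,u_0,\dots,u_{t-1})$.

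**Lemma 6 (verification).** *Consider a record game with $0<m\le\infty$. Let $v_t\in\mathbb R^N$ and $\Theta_t^i\in\mathbb R^{N-1}$ be such that $v_t-u_t$ and $\Theta_t^i-D^iv_t^{-i}$ are known at time $t$, where $I-D^i/m$ is invertible. Suppose that, for some $H>0$ and quadratic forms $\rho^i$,*

$$\|u^i\|^2+q^i(u,c)=H\|v^i\|^2+2\langle v^{-i},\Theta^i\rangle-\tfrac1m\|\Theta^i\|^2+\rho^i(c)\tag{10}$$

*for all $i$, $u$, and $c$. Then the game is regular, its equilibrium prescribes $v_t=0$, and $J^i=\rho^i(c)$.*

*Proof.* Let $E_t^i=H|v_t^i|^2+2\langle v_t^{-i},\Theta_t^i\rangle-\|\Theta_t^i\|^2/m$. We show by backward induction that

$$\|x_t\|^2_{P_t^i}+\sum_{k<t}|u_k^i|^2=\rho^i(c)+\sum_{k<t}E_k^i .$$

At $t=T$, this is (10). Assume it at $t+1$, and express all stage-$t$ actions in the translated coordinates $v_t$.

Let $m<\infty$, and let $a$ denote the candidate actions of the players. Up to terms fixed by the history, the stage objective of player $i$ is

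$$E_t^i-m\|v_t^{-i}-a^{-i}\|^2,$$

where the adversary chooses $v_t^{-i}$. This objective is separable in $v_t^i$ and $v_t^{-i}$. Its quadratic part in $v_t^{-i}$ is $-m\|(I-D^i/m)v_t^{-i}\|^2$, which is negative definite. Its unique minimizer in $v_t^i$ is zero, whatever $a$ is.

The stage is therefore regular, with $a=0$. The saddle value of the displayed objective is then $\max_{v_t^{-i}}\{-m\|v_t^{-i}-\Theta_t^i/m\|^2\}=0$, which gives the claim at time $t$.

For $m=\infty$, the action $v_t^i=0$ is again strictly dominant, and $E_t^i=0$ at $v_t=0$. ∎

The third lemma checks membership in the coupling class.

**Lemma 7 (a test for weak coupling).** *Consider a game with $Q_t^i=0$ for $t<T$, and let $0<\delta<1$. Suppose that, from $x_0=0$, the terminal cost of every player $i$ is at most $\delta\|u^i\|^2$ when $u^{-i}=0$, and at most $(1-\delta)\gamma^2\|u^{-i}\|^2$ when $u^i=0$. Then the game belongs to $\mathcal G(\gamma,2)$.*

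*Proof.* Suppose that (1) is solvable at level $\gamma^2$ from time $t+1$ onward. Its value $U=U^i_{t+1}(\gamma^2)$ is at most the worst-case cost of zero control. Writing $r$ for the norm of the future disturbance, we get

$$\|B_t^{-i}d\|_U^2\le\sup_r\big\{(1-\delta)\gamma^2(\|d\|^2+r^2)-\gamma^2r^2\big\}=(1-\delta)\gamma^2\|d\|^2,$$

$$\|B_t^iu\|_U^2\le\sup_r\big\{(\sqrt\delta\,\|u\|+\sqrt{1-\delta}\,\gamma r)^2-\gamma^2r^2\big\}=\|u\|^2 .$$

The first bound continues the induction. The second gives $h=2$. ∎

### C. Proofs of the lower bounds

*Proof of Theorem 2(a).* We establish identities of the form (10) for scalars, lift them to sequences, and then modify the costs so that they hold exactly.

*Step 1: coefficients.* Fix $\gamma_0\in(0,\gamma)$ and $b_0>0$, and put $g_0=\gamma_0\sqrt{N-1}$. For finite $m$, require $g_0^2m<1$ and $b_0^2<m$. For $m=\infty$, require $g_0b_0<1$. Define the following functions of $\lambda$, with all roots positive at $\lambda=0$:

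$$b=b_0\lambda,\quad\beta=\Big(1-\frac{b^2}m\Big)^{1/2},\quad\omega=\Big(1-\frac{\gamma_0^2\beta^2}m\Big)^{1/2},\quad\alpha=\Big(1-\frac{g_0^2b^2}{\omega^2}\Big)^{1/2},\quad\kappa=\frac{g_0b}{\alpha\omega^2}.$$

We claim that $\alpha$, $\beta$, $\omega$, $1+\beta$, and $1+\omega$ are invertible elements of $\mathcal A$. For $m=\infty$ this is immediate. For finite $m$ and $|\lambda|\le1$, we have $|b^2/m|<1$ and $|\gamma_0^2\beta^2/m|<2/m^2<1$. So $\beta$ and $\omega$ are analytic with positive real part. Furthermore,

$$\alpha^2\omega^2=1-\frac{\gamma_0^2}m-\Big(g_0^2-\frac{\gamma_0^2}{m^2}\Big)b^2 .$$

The last term has modulus less than $g_0^2m-\gamma_0^2/m<1-\gamma_0^2/m$. Thus $\alpha^2$ has no zero on the closed unit disc, which proves the claim. Note that $\alpha(0)=\beta(0)=1$ and $b(0)=0$.

*Step 2: scalar identities.* For scalars $v^1,\dots,v^N,c$, set

$$u^1=\alpha v^1+\kappa c,\qquad u^j=bv^1+\beta v^j\quad(j\ge2).\tag{11}$$

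Write $\hat u=(N-1)^{-1/2}\sum_{j\ge2}u^j$, and define $\hat v$ in the same way. The ideal terminal costs are

$$q_0^1=(\gamma_0\hat u-c)^2,\qquad q_0^j=0\quad(j\ge2).$$

Whenever $\zeta^2=1-p^2/m$ and $\zeta\ne0,-1$, expanding the squares shows that

$$(y+pw)^2=\frac{y^2}{\zeta^2}+2w\vartheta-\frac{\vartheta^2}m,\qquad\text{where }\ \vartheta=\frac p\zeta\,y+\frac{p^2}{1+\zeta}\,w.\tag{12}$$

For $j\ge2$, apply (12) with $(y,p,w,\zeta)=(\beta v^j,b,v^1,\beta)$. Let $\Theta^j$ have entry $\vartheta$ in the position of player 1 and zeros elsewhere. Put $\rho^j=0$.

For player 1, apply (12) with $(y,p,w,\zeta)=(g_0bv^1-c,\gamma_0\beta,\hat v,\omega)$, so that $y+pw=\gamma_0\hat u-c$. Let $\Theta^1=\vartheta\mathbf 1/\sqrt{N-1}$. The definitions of $\alpha$ and $\kappa$ give

$$(\alpha v^1+\kappa c)^2+\frac{(g_0bv^1-c)^2}{\omega^2}=(v^1)^2+\rho^1,\qquad\rho^1=(\kappa c)^2+(c/\omega)^2 .$$

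For every $i$, we have therefore shown that

$$(u^i)^2+q_0^i=(v^i)^2+2\langle v^{-i},\Theta^i\rangle-\tfrac1m\|\Theta^i\|^2+\rho^i.\tag{13}$$

Put $r^i=v^{-i}-\Theta^i/m$. We record two facts.

- The coefficient of $v^i$ in $\Theta^i$ vanishes at $\lambda=0$.
- The coefficient matrix of $v^{-i}$ in $r^i$ has determinant $\omega$ for $i=1$, and $\beta$ for $i\ge2$.

By the second fact and (11), the map $(u,c)\mapsto(v^i,r^i,c)$ and its inverse have entries in $\mathcal A$.

*Step 3: an exact game.* Now let $u^i,v^i,c\in\mathbb R^T$. Replace each coefficient $f$ in the linear expressions above by $f(\Phi)$, and replace squares by squared norms. For $0<\eta<1$, define $q^i$ by

$$\|u^i\|^2+q^i=(1+\eta)\|v^i\|^2+2\langle v^{-i},\Theta^i+\eta r^i\rangle-\tfrac1m\|\Theta^i+\eta r^i\|^2+\rho^i(c)+\eta\|c\|^2.\tag{14}$$

Expanding (14), and applying Lemma 5 to (13), gives

$$q^i=q_0^i+\Big[\eta\|v^i\|^2+\Big(2\eta-\frac{\eta^2}m\Big)\|r^i\|^2+\eta\|c\|^2\Big]+o(1)\,\|(u,c)\|^2 .$$

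By the invertibility noted in Step 2, the bracket lies between $C^{-1}\eta\|(u,c)\|^2$ and $C\eta\|(u,c)\|^2$, with $C$ independent of $T$ and $\eta$. Hence, for fixed $\eta$ and all large $T$,

$$q^i\succ0,\qquad\|q^i-q_0^i\|\le2C\eta.\tag{15}$$

So the forms $q^i$ define a record game. Since $\gamma_0<\gamma$, Lemma 7 places it in $\mathcal G(\gamma,2)$ when $\eta$ is small.

Equation (14) has the form (10), with $\Theta^i+\eta r^i$ in place of $\Theta^i$. The matrices in (11) are lower triangular, with $\alpha(0)=\beta(0)=1$ and $b(0)=0$, so $v_t-u_t$ is known at time $t$. The remaining hypotheses of Lemma 6 follow from the two facts in Step 2 and the identity

$$v^{-i}-(\Theta^i+\eta r^i)/m=(1-\eta/m)\,r^i .$$

The game is thus regular, and its equilibrium path is $u^1=\kappa(\Phi)c$ and $u^j=0$ for $j\ge2$.

*Step 4: costs.* Take $c=e$. By (15) and Lemma 5, player 1 pays $1+\kappa(1)^2+O(\eta)+o(1)$ in equilibrium. The social cost of $u\equiv0$ is $1+O(\eta)$.

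Run $N$ independent copies in parallel, rotating the roles so that player $i$ has role 1 in copy $i$. All recursions are block diagonal, so the combined game is regular and belongs to $\mathcal G(\gamma,2)$. Every player pays at least $1+\kappa(1)^2-O(\eta)-o(1)$, while $0<W^\star/N\le1+O(\eta)$.

It remains to choose the parameters. We have

$$\kappa(1)^2=\frac{g_0^2b_0^2}{\omega(1)^2\big(\omega(1)^2-g_0^2b_0^2\big)} .$$

For $m=\infty$, this diverges as $b_0\uparrow1/g_0$. For finite $m$, let $b_0^2\uparrow m$. Then $\omega(1)\to1$ and

$$1+\kappa(1)^2\to\frac1{1-g_0^2m}.$$

Now let $g_0\uparrow\min\{g,m^{-1/2}\}$. In either case we can fix $\gamma_0$ and $b_0$ with $1+\kappa(1)^2>\Lambda$. Choosing $\eta$ small, and then $T$ large, completes the proof. ∎

*Proof of Theorem 2(b).* Put $\gamma_*=((N-1)m)^{-1/2}$ for finite $m$, and $\gamma_*=\gamma/2$ for $m=\infty$. In both cases $\gamma_*<\gamma$. Fix $\delta\in(0,1)$ and $\mu>0$ with

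$$\mu^2<\delta,\qquad\gamma_*^2+\mu^2<(1-\delta)\gamma^2 .$$

Take the parallel game above, with $\gamma_0\le\gamma_*$. Give copy $i$ the constant vector $c_ie$, where $c_i$ is a scalar. By Lemma 6, the equilibrium value of player $i$ is

$$Vc_i^2+\eta\sum_{j\ne i}c_j^2,\qquad V=\rho^1(e)+\eta\ge\kappa(1)^2-o(1).$$

By Step 4, we can make $V$ arbitrarily large and then take $\eta$ arbitrarily small.

Prepend one stage with a scalar initial state $\xi$. Players 1 and 2 choose scalars $p_1$ and $p_2$, at costs $p_1^2$ and $p_2^2$. The other inputs have no effect at this stage. For a parameter $a\in[0,\mu/2]$, the next state has empty registers and

$$c_1=\xi+ap_1-\mu p_2,\qquad c_2=\xi+ap_2-\mu p_1,\qquad c_j=0\quad(j>2).$$

Set $\xi=0$ and consider the ideal terminal costs. The squared gain from a player's own inputs is at most $a^2$. The squared gain from the other inputs is at most $\gamma_*^2+\mu^2$. By (15) and Lemma 7, the extended game belongs to $\mathcal G(\gamma,2)$ for small $\eta$, uniformly in $a$. After the new stage, any equilibrium must agree with the unique continuation equilibrium.

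Suppose $m<\infty$, and take $V\mu^2>m$. When the adversary of player 1 replaces $p_2$ by $d$, the coefficient of $d^2$ in its objective is at least $V\mu^2-m>0$. The robust cost of player 1 is therefore infinite, whatever it plays.

Suppose $m=\infty$. The first-order conditions at the new stage are

$$p_1+Vac_1-\eta\mu c_2=0,\qquad p_2+Vac_2-\eta\mu c_1=0 .$$

Their sum is

$$\big[1+(Va-\eta\mu)(a-\mu)\big](p_1+p_2)+2(Va-\eta\mu)\,\xi=0 .$$

The bracket is positive at $a=0$. For large $V$, it is negative at $a=\mu/2$. Choose $a$ so that it vanishes. Then $Va-\eta\mu\ne0$, and the conditions have no solution for $\xi\ne0$. Hence no equilibrium exists. ∎
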